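# The Size of Clustering Noise in Mode Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode clustering returns many small spurious clusters along with the real ones. Chen, Genovese and Wasserman called them clustering noise and proposed removing every cluster below a size threshold. We determine how large the noise clusters are. For Morse densities with light tails, including Gaussian mixtures, and a compactly supported kernel with bandwidth $h$, the largest spurious cluster contains $h^{-e_d+o(1)}$ observations. Here $e_2=7/2$, $e_3=e_4=4$, and $e_d=3$ in every dimension $d\ge6$. In dimension five the exponent lies between 3 and 4. This gives the smallest threshold that recovers the number of clusters. In particular, the published threshold rule is consistent for $d\ge5$ and inconsistent for $d=2,3$.

## 1. Introduction

In mode clustering, each observation climbs the gradient of a kernel density estimator (KDE), and observations that reach the same mode form a cluster (Fukunaga and Hostetler, 1975; Chacón, 2015). Even with a good bandwidth, many of these clusters correspond to no mode of the density.

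Chen, Genovese and Wasserman (2016), henceforth CGW, call such clusters *clustering noise*. They display the ordered cluster sizes in an SC-plot and keep the clusters with at least $n_0$ observations. Guided by a heuristic and by simulations, they recommend
$$h\asymp n^{-1/(d+6)},\qquad n_0=\Big(\frac{n\log n}{20}\Big)^{d/(d+6)}. \tag{1}$$

Whether a rule of this kind works depends on the size of the largest spurious cluster. Spurious modes lie in the tails, where the error in the estimated gradient is as large as the gradient itself. Uniform convergence bounds their clusters only by the total number of observations in that region. This number is about $h^{-(d+2)}$, which exceeds the threshold (1) in every dimension.

We obtain three results.

1. We find the exact exponent of the largest spurious cluster in every dimension $d\ge2$ except five.
2. We show that the exponent never exceeds 4. It is not monotone in $d$, and it equals 3 for all $d\ge6$.
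3. We determine which polynomial thresholds recover the number of clusters, and we settle the consistency of (1) for every $d\ge 2$ other than four.

*Related Work.* Consistency and risk bounds for mode clustering are given by Arias-Castro et al. (2016) and Azizyan et al. (2015). Arias-Castro and Qiao (2026) derive the Gaussian fluctuations of an estimated gradient line with a fixed starting point. Pruning by size also appears in Chacón and Duong (2013), while Chaudhuri et al. (2014) prune cluster trees by height.

The *number* of modes of a KDE is studied by Mammen (1995) and Konakov and Mammen (1997). The closest work is Geshkovski et al. (2024), who count and locate the tail modes for univariate Gaussian data. We know of no earlier result on the order of the sizes of the corresponding clusters.

Our proofs borrow several ideas. The percolation argument for long gradient curves is in the spirit of Nazarov et al. (2007). The weak-noise expansion follows Kesten and Papanicolaou (1979). The change at $d=5$ reflects the sign change of the Lyapunov exponent of potential isotropic flows (Le Jan, 1985; Baxendale and Harris, 1986). The planar exponent corresponds to the basin shape in the drainage model of Scheidegger (1967). Our moment bound is modeled on the tree-graph inequalities of Aizenman and Newman (1984), and the comparison function in Lemma 8 is related to Armstrong and Zeitouni (2016). We prove the versions that we need.

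*Outline.* Section 2 fixes notation. Section 3 states the main theorem and explains the exponents. Section 4 applies it to the choice of threshold, and Section 5 concludes. The proofs are in the appendix.

## 2. Review of Mode Clustering

Let $X_1,\dots,X_n$ be a sample from a density $p$ on $\mathbb R^d$, where $d\ge2$ is fixed. Let $x_1^*,\dots,x_k^*$ be the local modes of $p$. The $j$-th population cluster is the set of points whose gradient ascent curve converges to $x_j^*$. The KDE is
$$\hat p_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
The sample cluster of a local mode of $\hat p_h$ consists of the $X_i$ whose ascent curve under $\hat p_h$ converges to that mode.

Fix small disjoint balls $B_1,\dots,B_k$ around the modes of $p$. A mode of $\hat p_h$ outside these balls is *spurious*. We write $S_n$ for the largest number of observations in the cluster of a spurious mode.

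## 3. The Size of Clustering Noise

We make the following assumptions.

- **(K)** $K(x)=\kappa(|x|)$ is a $C^5$ probability density supported in the unit ball. Also $\kappa'<0$ on $(0,1)$, $\kappa''(0)<0$, and $\kappa''$ has finitely many zeros in $(0,1)$.
- **(P1)** $p$ is a positive $C^5$ Morse function.
- **(P2)** Let $U=-\log p$. For some $\alpha>0$, as $|x|\to\infty$,
$$U\asymp|x|^\alpha,\qquad|\nabla U|\asymp|x|^{\alpha-1},\qquad\|\nabla^jU\|=O(|\nabla U|^j)\quad(2\le j\le5).$$
- **(H)** $h$ is deterministic, and $\log(1/h)/\log n$ has a limit in $\big(0,\frac1{d+4}\big)$.

The kernel $K\propto(1-|x|^2)_+^6$ satisfies (K). Every finite Gaussian mixture satisfies (P2) with $\alpha=2$, because $x\cdot\nabla U\ge c|x|^2$ and $\nabla^jp/p=O(|x|^j)$ for large $x$. Condition (H) describes the polynomial bandwidths for which the Hessian is estimated consistently, and it includes (1).

Define
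$$e_2=\tfrac72,\qquad e_3=e_4=4,\qquad e_d=3\quad(d\ge5).$$
Let $\bar e_d=e_d$ for $d\ne5$, and let $\bar e_5=4$.

**Theorem 1 (Size of Clustering Noise).** *Assume (K), (P1–2) and (H). For all $\epsilon,A>0$, the following hold with probability $1-O(n^{-A})$.*

1. *(Real clusters) Each $B_j$ contains exactly one mode of $\hat p_h$.*
2. *(Upper bound) $S_n\le h^{-\bar e_d-\epsilon}$.*
3. *(Lower bound) $S_n\ge h^{-e_d+\epsilon}$.*

Here is an informal explanation. Measure lengths in units of $h$, put $L\approx1/h$, and ignore logarithms. The innermost spurious modes occur where a unit cube holds about $L^2$ observations. In that region an ascent path travels a distance $L$ before a rare fluctuation traps it. A typical trap therefore collects a tube of $L$ cubes, or $L^3$ observations.

A trap collects more if neighboring paths merge on the way. The paths diffuse in the $d-1$ transverse directions, and the logarithm of the distance between two close paths has drift proportional to $d-5$.

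- For $d=2$, close paths merge. A basin has width $L^{1/2}$, which gives $L^{7/2}$ observations.
- For $d=3,4$, close paths still merge. A path gains about $L$ tributaries, which gives $L^4$.
- For $d\ge6$, close paths separate, and the size stays at $L^3$.

## 4. Choosing the Denoising Threshold

Call a cluster *significant* if it has at least $n_0$ observations. Let $\hat k$ be the number of significant clusters.

**Corollary 2 (Consistency of Denoising).** *Assume the conditions of Theorem 1 and fix $\epsilon>0$.*

1. *If $h^{-\bar e_d-\epsilon}\le n_0=o(n)$, then $\mathbb P(\hat k=k)\to1$. However the other clusters are merged into the significant ones, the fraction of misclustered observations tends to zero in probability.*
2. *If $n_0\le h^{-e_d+\epsilon}$, then $\mathbb P(\hat k>k)\to1$.*

Thus the SC-plot has a gap, which runs from $S_n$ to a constant multiple of $n$. For the bandwidth in (1) we obtain the following orders, up to factors $n^{o(1)}$.

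| $d$ | Largest spurious cluster | Threshold (1) | $\hat k$ consistent? |
|---|---|---|---|
| 2 | $n^{7/16}$ | $n^{1/4}$ | no |
| 3 | $n^{4/9}$ | $n^{1/3}$ | no |
| 4 | $n^{2/5}$ | $n^{2/5}$ | not decided |
| 5 | between $n^{3/11}$ and $n^{4/11}$ | $n^{5/11}$ | yes |
| $\ge6$ | $n^{3/(d+6)}$ | $n^{d/(d+6)}$ | yes |

As $d$ grows, the exponent of the threshold (1) tends to one, while the exponent that is needed tends to zero. The single choice $n_0=n^{4/(d+4)}$ is consistent in every dimension and for every bandwidth in (H).

**Remark.** These results concern exact ascent curves and the first pass of clustering. CGW also re-estimate the density after deleting small clusters, and we do not analyze that step. The $o(1)$ terms decay slowly, so the table is not a calibration for small samples.

## 5. Conclusion

Clustering noise has size at most $h^{-4+o(1)}$ in every dimension, and we have found its exact exponent for $d\ne5$. In dimension five the leading drift between close paths vanishes, and we have not closed the gap between 3 and 4. The proofs use the compact support of $K$, so the Gaussian kernel also remains open.

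## Appendix: Proofs

### A.1 Preliminaries

Measure lengths in units of $h$, and replace the sample by a Poisson process $\Pi$ with intensity $\rho(x)=nh^dp(hx)$. Since $\mathbb P(|\Pi|=n)\ge cn^{-1/2}$, it is enough to prove Theorem 1 for $\Pi$. Put
$$F(x)=\sum_{z\in\Pi}K(x-z),\qquad\xi=F-K*\rho.$$
Let $\xi^E$ be the centered contribution to $F$ of the points in a set $E$. A *path* is an ascent curve of $F$, and a *cube* is a unit lattice cube.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$, where $A$ can be made as large as we like by enlarging constants. Conditional estimates are asserted w.o.p. and up to additive errors $O(n^{-A})$. By Doob's inequality, we may therefore use w.o.p. events inside conditional expectations.

We use three standard facts.

**(T1)** The Mecke formula (Last and Penrose, 2017): the expected sum of $f(x_1,\dots,x_N,\Pi)$ over distinct points of $\Pi$ equals
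$$\int\mathbb E f\big(x_1,\dots,x_N,\Pi+\textstyle\sum_i\delta_{x_i}\big)\prod_i\rho(x_i)\,dx_i .$$
We call the $x_i$ *added points*.

**(T2)** If $\mathbb Q$ is the Poisson law with intensity $\rho+f$, then
$$\mathbb P(E)\ge\exp\{-(\mathrm{KL}(\mathbb Q,\mathbb P)+1)/\mathbb Q(E)\}.$$
When $\sup|f|/\rho\to0$, the divergence is $(1+o(1))\int f^2/(2\rho)$.

**(T3)** On a ball $B$ of bounded radius where $\rho\le\rho_B$ up to distance one,
$$\big(\mathbb E\|\xi^E\|_{C^4(B)}^q\big)^{1/q}\le C(\sqrt{q\rho_B}+q),\qquad q\ge2d.$$
This follows from Bernstein's inequality for the first five derivatives and the embedding $W^{5,2d}\subset C^4$. By Doob's inequality it also holds for the supremum over an increasing family of half-spaces $E$.

Write $m=d-1$, $v^2=\int(\partial_1K)^2$ and $L=h^{-1}(\log n)^{1/\alpha-1}$. Define
$$\nu=\frac{\nabla\rho}{|\nabla\rho|},\qquad\ell=\frac\rho{|\nabla\rho|},\qquad\sigma=\frac\ell{\sqrt\rho},\qquad s=\frac1{v\sigma}.$$
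Thus $s$ is the signal-to-noise ratio of $\nabla F$. On the region
$$\mathcal D=\{n^{-C_0}\le\rho\le C_0L^2\log n\}$$
we have $U\asymp\log n$. Hence (P2) gives $\ell\asymp L$ and $\nabla^j\log\rho=O(L^{-j})$ there, for $1\le j\le5$.

**Lemma 3.** *If $C_0$ is large, then w.o.p. part 1 of Theorem 1 holds, and every path from a point of $\Pi$ to a spurious mode starts in $\mathcal D$ and stays in $\{\rho\le C_0L^2\log n\}$.*

**Proof.** By (T3) and (H), the KDE converges to $p$ in $C^2$ on compact subsets of the original space. Since $p$ is Morse, a large compact set contains one estimated mode in each $B_j$ and no other.

Outside that set, wherever $\rho\ge C_0L^2\log n/4$, we have $s^2\ge cC_0\log n$. At such points
$$|\nabla F-\nabla\rho|\le C\sqrt{\rho\log n}+C\rho/\ell^2<|\nabla\rho|,$$
so there is no critical point. Hence $F\le C_0L^2\log n/2$ at spurious modes and along the paths leading to them. By (T3), this bounds $\rho$ on those paths. Finally,
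$$\int_{\rho<n^{-C_0}}\rho\le n^{-C_0/2}\int\sqrt\rho=O(n^{1-C_0/2}).\qquad\square$$

### A.2 Strong noise

**Lemma 4.** *There is a constant $C_*$ such that the following holds for all small $\epsilon$. If $x_0\in\mathcal D$ and $s(x_0)^2\le\epsilon\log L$, then w.o.p. the path from $x_0$ in $\Pi+\delta_{x_0}$ stays within distance $L^{C_*\epsilon}$ of $x_0$.*

**Proof.** Take $x_0=0$ and let $\nu(0)$ be the first coordinate direction. Put $a=(1+s)\sqrt{1+\rho}$, evaluated at $0$, and let $\Phi=F/a$. On $B(0,L^{1/3})$,
$$K*\rho/a=\text{const}+\beta x_1+o(1)\quad\text{in }C^2,\qquad \beta=\frac{\rho}{\ell a}\le v\min(s,1).$$
Let $M(x)=\sup_t\|\xi^{\{z_1\le t\}}\|_{C^2(B(x,5))}/a$. Call $x$ *irregular* if $M(x)>M_0$, or if $F(x)\ge K(0)$ and $|\nabla\Phi(x)|\le\delta$. Note that $F\ge K(0)$ along the path.

**Step 1: irregular points are sparse.** Given $\theta>0$, we claim that $M_0$ and $\delta$ can be chosen with the following property. In each cube away from the added point, with probability at least $1-\theta$, the irregular points are covered by sets of total diameter at most $\theta$.

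By (T3), choose $M_0$ so that $M\le M_0$ on the cube with probability at least $1-\theta/3$. Split the cube into subcubes of side $\delta$. If one contains an irregular point, then $|\nabla\Phi|\le C\delta$ at its center $x$. By Markov's inequality, it is enough to bound the probability of this by a small multiple of $\delta^{d-1}$. There are three cases.

*(a) $s\ge s_0$, with $s_0$ large.* Then $|\nabla\Phi|\ge v/4$ on the whole cube with probability close to one.

*(b) $s\le s_0$ and $\rho\ge\rho_0$.* Choose $\delta$ small and then $\rho_0$ large. The central limit theorem for $\nabla F(x)$ bounds the probability by $C\delta^d$.

*(c) $\rho\le\rho_0$.* We may decrease $\delta$, since this shrinks the irregular set. With probability close to one, the number of points near the cube is bounded. Since $F(x)\ge K(0)/2$, one of them is then within $1-c$ of $x$. By (T1), the probability is at most
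$$2\rho_0\sup_w\operatorname{Leb}\{|z|\le1-c:\ |\nabla K(z)-w|\le C\delta\}.$$
Near $z=0$, the map $\nabla K$ is a diffeomorphism, and this volume is $O(\delta^d)$. Elsewhere the constraint fixes the direction of $z$ to within $O(\delta)$. It also confines $|z|$ to a set of measure $o(1)$, because $\kappa'$ is piecewise strictly monotone. The volume is thus $o(\delta^{d-1})$, which proves the claim.

Failure of the covering has a finite range of dependence and can be made arbitrarily unlikely. There are at most $C^N$ connected sets of $N$ cubes containing $0$. So for any $\theta$, suitable $M_0,\delta$ ensure the following with probability $1-e^{-N}$: in every such set, the irregular points are covered by sets of diameter at most $\sqrt d$ and total diameter at most $\theta N$.

**Step 2: a long path often advances steeply.** Suppose that the path meets $N\asymp L^{C_*\epsilon}$ cubes, and stop it there. Choose $cN$ well-separated points on it. Around each, the path crosses every sphere of radius less than one. Its regular part therefore has length at least $(c-\theta)N$, and $\Phi$ increases by at least $c_1N$.

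W.o.p. $\Phi-\beta x_1$ oscillates by $O(\log n)$. Hence $\beta$ is bounded below, so that $\rho\ge cL^2$, and the path reaches $x_1=c_2N$.

Let $\gamma_t$ be its first point with $x_1=t$. Apply Step 1 again with $\theta=c_2/4$. Then $\gamma_t$ is regular for a set of $t\in[0,c_2N]$ of measure at least $3c_2N/4$. The increasing function $\Phi(\gamma_t)$ has total increase $O(N)$, and its derivative is $|\nabla\Phi|^2/\partial_1\Phi$ almost everywhere. So on a set of measure $c_2N/2$, we have both $M(\gamma_t)\le M_0$ and $\partial_1\Phi(\gamma_t)\ge2\delta'$, for a constant $\delta'>0$.

By the bound on the Hessian, at least $cN$ levels $t$ in a fixed fine grid then satisfy
$$\partial_1\Phi(\gamma_t)\ge\delta',\qquad\|\xi^{\{z_1\le t+1\}}\|_{C^2(B(\gamma_t,4))}\le M_0a. \tag{2}$$
Condition (2) is determined by the points with $z_1\le t+1$.

**Step 3: each such level may trap the path.** Condition on those points and assume (2). Put $z=\gamma_t+2\nu(0)$, and add $\Lambda a$ to the intensity on the unrevealed ball $B(z,1)$. With probability at least $1/2$ under the new law,
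$$\Phi=\Phi_0+\Lambda\,K*1_{B(z,1)}\quad\text{on }B(\gamma_t,4),$$
where $\partial_1\Phi_0(\gamma_t)\ge\delta'$ and $\nabla\Phi_0$ is bounded in $C^1$ independently of $\Lambda$.

The gradient of the second term points toward $z$, and it is nonzero at distances in $(0,2)$ from $z$. Near $\gamma_t$, both gradients lie in a fixed acute cone around $\nu(0)$. So the path enters $B(z,r_1)$ for some $r_1<2$ that does not depend on $\Lambda$. For a large constant $\Lambda$, it cannot leave that ball.

By (T2), the path fails to reach $x_1=t+5$ with conditional probability at least $e^{-C(1+s)^2}\ge cL^{-2C\epsilon}$. The probability of surviving $cN$ such levels, spaced five apart, is at most $\exp(-cNL^{-2C\epsilon})$. Take $C_*>2C$. $\square$

### A.3 Weak noise: coordinates and traps

Since $F$ increases along paths, the paths not covered by Lemma 4 stay w.o.p. in a region
$$\mathcal Z=\{c_0\le\rho/(L^2\log n)\le C_0\}.$$
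Here $\sigma^2\asymp1/\log n$. All estimates below hold on a slightly larger region too, so its edge plays no role.

Define the *level* of a point by $t(x)=L\log\{\rho(x)/(L^2\log n)\}$. Then $|t|\le CL$ and $|\nabla t|=L/\ell\asymp1$ on $\mathcal Z$.

Fix a reference integral curve of $\nabla\rho$. For $x$ near it, follow $\nabla\rho$ to level $0$ and project onto the tangent plane at the reference curve. Call the result $y(x)\in\mathbb R^m$. After lengths are divided by $L$, this construction follows a field bounded in $C^4$ for a bounded time. So $(t,y)$ is a bi-Lipschitz chart on a tube $\{|y|\le cL\}$, its derivatives of orders two to four are $O(1/L)$, and $(\nabla y)\nu=0$.

Let $J(t)$ be the derivative of $y$ along the level surface at the reference curve, written in a parallel orthonormal frame. Both $J$ and $J^{-1}$ are bounded, and $J'=O(1/L)$. Our paths start at $|y|\le L^{2/3}$, and Lemma 6 shows that they stay at $|y|\le2L^{2/3}$. There we may replace $\ell,\sigma,s$ and the derivative of the chart by their values on the reference curve, with relative error $O(L^{-1/3})$.

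We allow a bounded number of added points. Put $G=\ell\nabla F/\rho$, so that
$$G=\nu+\sigma\nabla\xi/\sqrt\rho+O(1/L)\quad\text{in }C^3.$$
By (T3), w.o.p. $G$ is bounded in $C^3$, and $\hat t=L\log\{F/(L^2\log n)\}$ differs from $t$ by $O(1)$.

A cube contains a point with $|G-\nu|>1/2$ with probability at most $n^{-c}$. By finite-range dependence, w.o.p. every ball of radius $\log n$ contains only boundedly many such cubes. So a piece of path of diameter $r\le\log n$ increases $\hat t$ by at least $cr-C$. Concatenating pieces shows that, whenever $x$ precedes $x'$ on a path,
$$|x'-x|\le C_1+C\{t(x')-t(x)\}. \tag{3}$$

Let $\gamma_t$ be the first point of a path at level $t$. If it exists, the path is *alive* at $t$, and we put $Y_t=y(\gamma_t)$. Otherwise we freeze $Y$ at the last integer level reached, or at the start if there is none. Let $\mathcal G_t$ be generated by the points within distance one of $\{x:t(x)\le t\}$. Then $Y$ is adapted. There is a constant $g$ such that $F$ at levels $t+g$ and above is independent of $\mathcal G_t$.

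Fix a small $\theta>0$. A point is *rough* if $\nu\cdot G<\theta$. Apply Bernstein's inequality on a fine fixed grid and use the Lipschitz bound on $G$. This shows that a bounded set near level $t$ contains a rough point with probability at most
$$q(t)=\exp\{-(1-5\theta)s(t)^2/2\}. \tag{4}$$

A path is *directed* as long as it meets no rough point. It then solves
$$\dot Y_t=b(t,Y_t),\qquad b=\chi\,\frac{(\nabla y)G}{\nabla t\cdot G}. \tag{5}$$
Here $\chi$ is a smooth cutoff in $(\nu\cdot G,|G|)$. It equals one when $\nu\cdot G\ge\theta$ and $|G|$ obeys its w.o.p. bound, and it makes $b$ bounded for every configuration. Solutions of (5) are adapted and never die.

An alive path is *calm* at $t$ if the centered contribution of the points revealed by $\mathcal G_t$ has $C^2$ norm at most $\sqrt{\rho/\sigma}$ on $B(\gamma_t,10)$. By (3) and (T3), given $\mathcal G_{t-C}$, the probability of being alive but not calm at $t$ is $o(1)$.

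**Lemma 5.** *There is $\delta_0=\delta_0(\theta)>0$ with the following property. Given $\mathcal G_t$, suppose that a path is calm at $t$. With probability at least $\exp\{-(1+\theta)s(t)^2/2\}$, all paths from $B(\gamma_t,\delta_0)$ stay in $B(\gamma_t,10)$ and converge to a single mode.*

**Proof.** Put the origin at $\gamma_t+5\nu$, with $\nu$ as first coordinate direction. Let
$$f=\partial_1K/v^2+\theta'K,\qquad\Phi_\infty(x)=x_1+K*f(x),$$
where $\theta'>0$ is so small that $v^2\|f\|_2^2\le1+\theta/2$.

The function $K*K$ is even and has Hessian $-v^2I$ at zero. Hence $\nabla\Phi_\infty(0)=0$ and $\nabla^2\Phi_\infty(0)=-\theta'v^2I$. On the negative first axis the gradient is parallel to the axis, and
$$\partial_1\Phi_\infty=1+\partial_1^2(K*K)/v^2+\theta'\partial_1(K*K)>0.$$
Indeed, $|\partial_1^2(K*K)|<v^2$ away from zero by Cauchy–Schwarz, and $K*K$ is radially decreasing. So $-5\nu$ lies in the basin of a nondegenerate maximum. This remains true under small changes of the starting point and small $C^2$ perturbations.

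Now add $(\rho/\ell)f$ to the intensity, with $\rho/\ell$ evaluated at $\gamma_t$. This affects only unrevealed points. By calmness and (T3), under the new law $(\ell/\rho)F$ converges in probability to $\Phi_\infty$ in $C^2$, up to an additive constant. The divergence is $(1+o(1))v^2s^2\|f\|_2^2/2$. Apply (T2). $\square$

### A.4 The motion of one path

**Lemma 6.** *Fix $\eta>0$.*

1. *If the starting point and all added points have level at most $t_0$, there is a martingale $M_t$ on $[t_0,t_0+L^{1-\eta}]$ with $|M_t-Y_t|\le C$ w.o.p.*
2. *Wherever the added points lie, w.o.p. $|Y_{t'}-Y_t|\le L^\eta\sqrt{1+t'-t}$ for all $t\le t'$.*

**Proof.** Let $\hat\gamma_j$ be the point of the path where $\hat t=j$. Put $\Delta_j=y(\hat\gamma_{j+1})-y(\hat\gamma_j)$ if both points exist and the w.o.p. bounds of A.3 hold, and put $\Delta_j=0$ otherwise. We will show that, for $j\ge t\ge t_0$,
$$|\mathbb E(\Delta_j\mid\mathcal G_t)|\le C2^{-(j-t)}+L^{-1+o(1)}. \tag{6}$$

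By (3), $\sum_{t_0\le j\le t}\Delta_j=Y_t-Y_{t_0}+O(1)$. So (6) gives part 1 with
$$M_t=Y_{t_0}+\mathbb E\Big(\sum_{t_0\le j\le t_0+L^{1-\eta}}\Delta_j\ \Big|\ \mathcal G_t\Big).$$
For part 2, cut the range of levels into stretches of length at most $L^{1-\eta}$, cutting also at the added points. Apply Azuma's inequality on each stretch and sum.

By the tower property, it remains to prove (6) when $j-t\le\log_2n$ and the path is alive at $t$.

**Step 1: a flat model.** Take Euclidean coordinates $(u,z)\in\mathbb R\times\mathbb R^m$ at $\gamma_t$, with $u$ along $\nu$. In the window $B(\gamma_t,\log^2n)$, replace the intensity of the unrevealed points by $\rho(\gamma_t)e^{u/\ell(\gamma_t)}$. Use this intensity outside the window too.

Inside the window the relative change is $L^{-2+o(1)}$, and $\rho=L^{2+o(1)}$. The Hellinger bound therefore couples the two configurations in the window with failure probability $L^{-1+o(1)}$. Also
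$$\Delta_j=\nabla y(\gamma_t)(\hat\gamma_{j+1}-\hat\gamma_j)+L^{-1+o(1)},$$
and $\nabla y(\gamma_t)$ annihilates $\nu$. So we need only bound the mean of the $z$-component of this increment in the flat model.

Let $R$ be a large constant. For $i\ge1$, let $\Pi_i$ be the configuration in the slab $|u-2iR|\le R$. These configurations are unrevealed and independent. Their laws are invariant under shifts of $z$ and under $z\mapsto-z$.

Let $z_i$ be the position at which the path first reaches the mid-plane $u=2iR$. Kill the path if it leaves
$$\{u>2iR-R+1,\ |z-z_i|<R^2\}$$
before reaching the next mid-plane. By (3), w.o.p. the original path is not killed in the window. It also reaches mid-plane $I=\lfloor c(j-t)\rfloor$ before $\hat\gamma_j$, if $\hat\gamma_j$ exists and $c$ is small.

Let $\Delta$ be the $z$-increment of the killed path between $\hat t=j$ and $\hat t=j+1$. Set it to zero unless both points come after mid-plane $I$ and are within distance $C$ of each other. After mid-plane $i$, the killed path depends only on slabs $i,i+1,\dots$. Hence, for $i\le I$,
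$$\mathbb E(\Delta\mid\text{all points up to slab }i)=1_{\{\text{mid-plane }i\text{ is reached}\}}\,\psi_i(\Pi_i-z_i).$$
The function $\psi_i$ is bounded, and it is odd under $z\mapsto-z$.

**Step 2: the path forgets its environment.** Call a slab configuration *quiet* if its centered field has $C^2$ norm at most $\sqrt{\rho/\sigma}$ on $\{|z|\le3\}$. Suppose that $z_{i-1}=0$ and that $\Pi_{i-1}$ is quiet. Write $z_i=\mathsf z(\Pi_i)$.

Assume that $\Pi_i+x_0$ is quiet for some transverse shift $|x_0|\le1/2$. Then the path survives in $\Pi_i+x$ for every $|x|\le1/2$, and $x\mapsto\mathsf z(\Pi_i+x)$ has $C^1$ norm $O(\sqrt\sigma)$. So the map
$$x\mapsto x-\mathsf z(\Pi_i+x)$$
is injective, has Jacobian $1+O(\sqrt\sigma)$, and covers the ball of radius $1/2-C\sqrt\sigma$.

Replace $\Pi_i$ by $\Pi_i+x$, which has the same law. Average over $|x|\le1/2$ and make this change of variables. For every set $\mathcal A$ of quiet configurations, we get
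$$\mathbb P(\text{survival},\ \Pi_i-z_i\in\mathcal A)\ge(1-C\sqrt\sigma)\,\mathbb P(\Pi_i\in\mathcal A).$$
The measure on the right is symmetric, so $\psi_i$ integrates to zero against it. By (T3), the remaining mass is $O(\sqrt\sigma)$. Thus $|\psi_{i-1}|\le C\sqrt\sigma\|\psi_i\|_\infty$ on quiet configurations.

Whatever slab $i-2$ contains, we have $|z_{i-1}-z_{i-2}|\le R^2$ on survival. By (T3), the probability of surviving with $\Pi_{i-1}-z_{i-1}$ not quiet is $O(\sigma)$. Therefore
$$\|\psi_{i-2}\|_\infty\le C\sqrt\sigma\,\|\psi_i\|_\infty .$$
Since $\sigma\to0$, iteration from $i=I$ proves (6). $\square$

### A.5 The motion of several paths

Let
$$\Gamma(z)=\int_{\mathbb R}(K*K)(u,z)\,du=\int\cos(\omega\cdot z)\,\mu(d\omega),\qquad z\in\mathbb R^m.$$
The measure $\mu$ is rotation invariant, with density proportional to $|\hat K(0,\omega)|^2$. Define
$$D=\int\omega_1^2\,d\mu,\qquad a_i(r)=\int(1-\cos r\omega_1)\,\omega_i^2\,d\mu,\qquad\mathcal L\phi=a_1\phi''+(m-1)a_2\frac{\phi'}r.$$
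The last term is absent if $m=1$. We have $a_1(r)>0$ for $r>0$. Since $\Gamma$ vanishes for $|z|\ge2$, we have $a_1=a_2=D$ for $r\ge2$. Rotation invariance gives $\int\omega_1^4\,d\mu=3\int\omega_1^2\omega_2^2\,d\mu$, so
$$a_1(r)\asymp r^2,\qquad a_2(r)/a_1(r)\to1/3\qquad(r\to0). \tag{7}$$

Put $\lambda=\sigma^2\ell/L\asymp1/\log n$. For two curves, write $Z_t=J(t)^{-1}(Y_t-Y_t')$.

**Lemma 7.** *Let $Y,Y'$ be adapted solutions of (5) on $[t-2g,t]$. Write $\mathbb E_-$ for expectation given $\mathcal G_{t-2g}$.*

1. *Suppose that $r^i|\phi^{(i)}(r)|\le Cw(r)$ for $i=1,2,3$, where $w=1$ or $w=r^{1/4}$. If $0<|Z_{t-2g}|\le C$, then*
$$\mathbb E_-\Big[\frac d{dt}\phi(|Z_t|)-\lambda\,\mathcal L\phi(|Z_t|)\Big]=o(\lambda)\,w(|Z_{t-2g}|).$$
2. *If $y,y'$ are $\mathcal G_{t-2g}$-measurable, then*
$$\mathbb E_-\Big[\frac d{dt}\{(Y_t-y)(Y_t'-y')^\top\}+\lambda J\nabla^2\Gamma(Z_t)J^\top\Big]=o(\lambda)\,w,$$
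*where $w=1+|Y_{t-2g}-y|+|Y'_{t-2g}-y'|$. The case $Y=Y'$ is allowed.*

**Proof.** Freeze $J$ at $J(t)$, which costs $O(w/L)$. Let $\psi$ be the test function of $\mathbf Y=(Y,Y')$, and let $V_u$ be the vector field $(b(u,y),b(u,y'))$. Then
$$V_t\psi(\mathbf Y_t)=V_t\psi(\mathbf Y_{t-g})+\int_{t-g}^tV_uV_t\psi(\mathbf Y_{t-g})\,du+\int_{t-g}^t\!\int_{t-g}^uV_{u'}V_uV_t\psi(\mathbf Y_{u'})\,du'\,du. \tag{8}$$

A product of at most three such fields applied to $\psi$ is bounded by $Cw$ times the product of their local $C^3$ norms. In part 1, this holds because each derivative of $\phi(|Z|)$ is paired with a difference of values at $y$ and $y'$. The weight changes by at most a constant factor on $[t-2g,t]$, since $b$ is w.o.p. Lipschitz.

The norms involve levels in $[t-g,t]$ and positions within a bounded distance of $\mathbf Y_{t-2g}$. The field there is independent of $\mathcal G_{t-2g}$. Put $\zeta=\xi/\sqrt\rho$, and let $\nabla_\perp$ be the gradient orthogonal to $\nu$. By (T3), locally in $C^3$ and in every fixed moment,
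$$b=\frac\ell LJ\big(\sigma\nabla_\perp\zeta-\sigma^2\,\partial_\nu\zeta\,\nabla_\perp\zeta\big)+O(\sigma^3).$$
The covariance of $\zeta$ converges to $K*K$, together with its derivatives.

The last term of (8) therefore has conditional mean $O(\sigma^3w)$.

In the first term, $b(t,\cdot)$ is independent of $\mathcal G_{t-g}$ and can be replaced by its mean. This mean is $o(\sigma^2)$ in $C^1$, because $\zeta$ is centered and $\int\partial_\nu K\,\nabla_\perp K=0$.

In the second term, keep only the linear part of $b$. Its factor at level $t$ is centered and independent of $\mathcal G_{t-g}$. So conditioning on $\mathcal G_{t-g}$ does not change the expected products. The terms $(b\cdot\nabla)b$ involve third transverse derivatives of $K*K$ on its axis, and these vanish by symmetry. Integrating the other terms over $u$ gives $\lambda$ times the operator
$$\frac D2(\Delta_z+\Delta_{z'})-\sum_{i,j}\partial_i\partial_j\Gamma(z-z')\,\partial_{z_i}\partial_{z_j'},\qquad z=J^{-1}y,\quad z'=J^{-1}y',$$
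with error $o(\lambda w)$. On our two test functions, this operator gives the stated expressions. Moving the point of evaluation from $t-g$ to $t$ costs $O(\sigma^3w)$. $\square$

Call a family of paths *$\delta$-sparse* on $[t,t']$ if all are alive at $t'$ and, for each pair and each $[u,u']\subset[t,t']$,
$$\int_u^{u'}1\{|Z_r|\le2\}\,dr\le\delta(u'-u)+\log^6n.$$
For a single path, this just means that it is alive.

**Lemma 8.** *Given $N$ and $\eta>0$, there is $\delta>0$ with the following property. Consider $j\le N$ paths, with all starting points and added points at levels at most $t$. For every $t'>t$ and $\mathbf y\in\mathbb R^{jm}$,*
$$\mathbb P\big(\delta\text{-sparse on }[t,t'],\ |\mathbf Y_{t'}-\mathbf y|\le1\ \big|\ \mathcal G_t\big)\le L^\eta(1+t'-t)^{-jm/2}.$$

**Proof.** Let $\eta'$ be small. By conditioning at a later level, we may assume that $t'-t\le L^{1-\eta'}$, at the cost of a factor $CL^{\eta'jm/2}$. Then $J$ and $\lambda$ are constant up to relative error $o(1)$, and we choose linear coordinates in which $J(t)=I$. Let $\mathbf M$ be the vector of martingales from Lemma 6.

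Cut $[t,t']$ into blocks of length $\beta=H/(D\lambda)$, where $H$ is a large constant. Consider a block $[u,u+\beta]$ at whose start all paths are alive, and condition on $\mathcal G_u$. Let $\pi$ be the probability that some path dies in the block. Let $\Lambda_u$ be the total time in the block that pairs spend with $|Z|\le2$.

Paths alive at $u+g$ are directed for the rest of the block, except with probability $n^{-c}$. Apply Lemma 7(2), first with $Y=Y'$ and then to distinct pairs. Since $-\nabla^2\Gamma(0)=DI$ and $\mathbf M-\mathbf Y=O(1)$, we get
$$\operatorname{Cov}(\mathbf M_{u+\beta}-\mathbf M_u)=HI+O\big(\sqrt H+\lambda\,\mathbb E\Lambda_u+\pi\beta^2\big). \tag{9}$$

For $0<a<jm$, let $\Psi(\tau,x)=\mathbb E|x+\sqrt\tau\,\mathcal N|^{-a}$, where $\mathcal N$ is standard normal in $\mathbb R^{jm}$. Scaling and differentiation of the Gaussian density give
$$\partial_\tau\Psi=\tfrac12\Delta\Psi,\qquad\Psi\asymp(\tau+|x|^2)^{-a/2},\qquad\|\nabla^i\Psi\|\le C_i\tau^{-i/2}\Psi.$$
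Put $\tau_u=D\lambda(t'-u)+L^{\eta'}$. Let $\Psi_u=\Psi(\tau_u,\mathbf M_u-\mathbf y)$ if all paths are alive at $u$, and let $\Psi_u=0$ otherwise.

Block increments are $O(\beta)$, and $\beta^3=o(\sqrt{\tau_u})$. Taylor's formula and (9) therefore give
$$\mathbb E\big(\Psi_{u+\beta}\,e^{-C'\lambda\Lambda_u/\tau_u}\mid\mathcal G_u\big)\le\Psi_u\big(1+C\sqrt H/\tau_u\big).$$
Here the exponential absorbs the term $\lambda\mathbb E\Lambda_u$ in (9). Setting $\Psi$ to zero after a death removes at least $\pi\Psi_u/4$, which absorbs the term $\pi\beta^2$. The constants $C,C'$ do not depend on $H$ or $\delta$.

We have $\sum_u1/\tau_u\le CH^{-1}\log L$. On the sparse event, summing over dyadic ranges of $\tau_u$ gives $\sum_u\lambda\Lambda_u/\tau_u\le C\delta\log L+1$. On the event in the lemma, $\Psi_u\ge cL^{-\eta'a/2}$ after the last full block. So its probability is at most
$$L^{C(H^{-1/2}+\delta)+\eta'a/2+o(1)}(1+t'-t)^{-a/2}.$$
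Choose $a$ close to $jm$ and $\eta'$ small. Then choose $H$ large and $\delta$ small. $\square$

Let $R$ be a large constant. For $d\ge6$, two alive paths *collide* at an integer level $t$ if $|Z_t|\le2R$ and there is a rough point within distance $R^2$ of either. For $d\le5$, they collide whenever $|Z_t|\le2R$.

**Lemma 9.** *Given $\delta>0$, the following holds if $R$ is large. W.o.p., two paths with $|Z_t|>2R$ are $\delta$-sparse on every $[t,t']$ on which they are alive and have not collided.*

**Proof.** For $d\le5$, this follows from (3). Let $d\ge6$. On $(0,2]$, take $\Theta'(r)=-Cr^{-1}e^{\Lambda r^2}$. Then
$$\mathcal L\Theta=\frac{\Theta'}r\big\{(m-1)a_2-(1-2\Lambda r^2)a_1\big\}.$$
Since $(m-1)/3>1$, (7) shows that $\mathcal L\Theta\le-1$ on $(0,2]$ for large $\Lambda$ and $C$. Extend $\Theta$ smoothly with $\Theta'\le0$ and $\Theta''\le\delta'/D$, so that $\Theta=0$ on $[R,\infty)$. Then $\Theta\ge0$, and $\mathcal L\Theta\le\delta'$ on $[2,\infty)$.

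For each $u$, restart (5) from the positions of the two paths at level $u-2g$. Let $X_u$ be $\frac d{du}\Theta-\lambda\mathcal L\Theta$ for these solutions at level $u$. Set $X_u=0$ unless both paths are alive at $u-2g\ge t$ with $0<|Z_{u-2g}|\le2R$.

The variable $X_u$ is adapted and w.o.p. bounded. By Lemma 7(1), its mean given $\mathcal G_{u-2g}$ is $o(\lambda)$. Integrate over unit intervals, split these into boundedly many residue classes, and apply Azuma's inequality. W.o.p., for all $u<u'$,
$$\int_u^{u'}X_r\,dr\le\delta'\int_u^{u'}\lambda\,dr+\log^4n.$$

Before a collision, $X_u$ equals the same expression for the actual paths. Indeed, if $|Z_{u-2g}|\le3R/2$, there is no rough point nearby. Otherwise both expressions vanish. Hence
$$\Theta(|Z_{u'}|)-\Theta(|Z_u|)\le\int_u^{u'}\lambda\,\big(2\delta'-1\{|Z_r|\le2\}\big)\,dr+\log^4n.$$
Applied from the beginning of an excursion into $\{|Z|\le2\}$, this gives $\Theta(|Z|)\le2\log^4n$ throughout. Applied to an arbitrary interval, it then gives sparseness, provided that $\delta'$ is small. $\square$

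### A.6 Proof of Theorem 1

Part 1 is in Lemma 3. Since $L=h^{-1+o(1)}$, we may prove the other parts with $L$ in place of $h^{-1}$.

**Upper bound.** Consider a spurious mode in a cube $Q$. By Lemma 4 and (T1), its cluster contains at most $L^{2+C\epsilon}$ points with $s^2\le\epsilon\log L$. It remains to count the paths in $\mathcal Z$ that meet $Q$.

Take the reference curve through $Q$, and let $t_*$ be an integer level just below $Q$. By (3), such a path either starts within a bounded distance of $Q$, or is alive at $t_*$ with $|Y_{t_*}|\le C$. There are at most $L^{2+o(1)}$ paths of the first kind. Let $n_Q$ be the number of the second kind.

By Lemma 6(2), these paths start in $\{|y|\le L^{1/2+\epsilon}\}$. When $d=2$, this set contains at most $L^{7/2+2\epsilon}$ points, and we are done. For $d\ge3$, fix a large integer $N$ and then a small $\eta$. We bound the $N$-th factorial moment of $n_Q$.

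**Step 1: the total chance of a rough point.** By Lemma 5, a path alive at $t$ dies within a bounded number of levels with conditional probability at least $\frac12e^{-(1+\theta)s(t)^2/2}$. So w.o.p. we may count only paths that start above a level $t_-$ satisfying
$$\int_{t_-}^{t_*}e^{-(1+\theta)s(t)^2/2}\,dt\le\log^2n.$$
Since $s^2=O(\log L)$, a small enough $\theta$ in (4) gives
$$\sum_{t_-\le t\le t_*}q(t)\le L^\eta. \tag{10}$$

**Step 2: histories.** By (T1), we must integrate the probability that the paths from $N$ added points are all counted in $n_Q$.

Go upward through the integer levels. A path *enters* at the first integer level at or above its starting point. It is *discarded* if it enters with $|Z|\le2R$ relative to a retained path, or if it later collides with a retained path of smaller index. In both cases the other path is its *partner*. Ties are processed one at a time.

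A *history* records:

- the levels of all entries and discards;
- the paths and partners involved;
- the unit cell in $\mathbb R^m$ of every path present at each of these levels and at $t_*$.

Let $t<t'$ be consecutive recorded levels, with $j$ paths retained between them. By Lemma 9, these paths are $\delta$-sparse until $t'-1$. Let $C_2$ be a large constant. If $t'-t>2C_2$, apply Lemma 8 on $[t+C_2,t'-C_2]$. Later added points do not affect this interval, and (3) fixes the positions at its ends up to bounded errors. The stage therefore contributes a factor
$$CL^\eta(1+t'-t)^{-jm/2} \tag{11}$$
to the probability of the history. If $t'-t\le2C_2$, the same factor is a trivial bound.

Suppose that $d\ge6$, that $t'-t>2C_2$, and that there is a collision at $t'$. Then a prescribed bounded set contains a rough point. This event is independent of $\mathcal G_{t'-C_2}$ and belongs to $\mathcal G_{t'+C_2}$. It contributes a further factor $q(t')$.

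**Step 3: summation.** Sum over the cells from level $t_*$ downward. At $t_*$ there are $O(1)$ choices. By Lemma 6(2), each retained path has at most $CL^{m\eta}(1+t'-t)^{m/2}$ choices at the next recorded level. This cancels its share of (11). A discarded path has $O(1)$ choices given its partner. The sum over cells is therefore at most $L^{C_N\eta}$.

Each entry has $O(L)$ possible levels. Integrating its starting point over a bounded set gives a factor $L^{2+o(1)}$.

For $d\le5$, each collision has $O(L)$ possible levels. For $d\ge6$, it either has $O(1)$ possible levels given the previous recorded level, or it carries the factor $q$. By (10), it contributes $O(L^\eta)$.

Choosing $\eta$ small in terms of $N$, we conclude that the factorial moment, on the w.o.p. events above, is at most $L^{N(\bar e_d+\epsilon)}$. Hence
$$\mathbb P(n_Q>L^{\bar e_d+2\epsilon})\le CL^{-N\epsilon}+O(n^{-A}).$$
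There are polynomially many cubes and $N$ is arbitrary. This proves part 2.

**Lower bound.** Write $e=e_d$. Constants multiplying $\epsilon$ below depend only on $d$. On a reference curve, choose a point where $s^2=2\log L$, and relabel its level as $0$. Put
$$T=L^{1-\epsilon},\qquad W=L^\epsilon\sqrt T,\qquad\theta=\epsilon/10.$$
On levels $[0,6T]$ we have $s^2=(2+o(1))\log L$. So $q\le L^{-1+\epsilon/2+o(1)}$, and in particular $Tq\to0$. By (4), a solution of (5) meets no rough point at these levels with probability $1-o(1)$.

Let $\mathcal B=\{0\le t\le T,\ |y|\le W\}$ and $n_{\mathcal B}=\int_{\mathcal B}\rho=L^{2+o(1)}TW^m$. Let $\Xi_t$ count the ordered pairs of points of $\Pi\cap\mathcal B$, possibly equal, for which:

- both paths are directed up to level $t$;
- they are within distance $\delta_0$ at level $t$;
- the first is calm at $t$.

We claim that, for a set of $t\in[4T,5T]$ of measure at least $T/2$,
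$$\mathbb E\,\Xi_t\ge L^{-C\epsilon}\,n_{\mathcal B}^2\,T^{e-3-m/2}. \tag{12}$$

Suppose first that $d\ge5$, so that $e=3$. In expectation, at least $n_{\mathcal B}/2$ paths are directed and calm at $t$ and have $|Y_t|\le2W$. They occupy $O(W^m)$ cells of diameter $\delta_0$. Cauchy–Schwarz gives (12). Steps 1 and 2 below prove (12) for $d\le4$.

**Step 1: two paths meet.** Draw two starting points independently from $\rho/n_{\mathcal B}$ on $\mathcal B$. First let them solve (5) in two independent environments, each with its own starting point added. Let $V$ count the integers $t\in[2T,3T]$ with $|Y_t-Y_t'|\le1$. Set $V=0$ unless both paths are directed up to $3T+g$.

Cauchy–Schwarz gives $\mathbb EV\ge cTW^{-m}$. Condition on the second path and apply Lemma 8 twice to the first. This gives
$$\mathbb EV^2\le L^{C\epsilon}T^{1-m/2}\sum_{i\le T}(1+i)^{-m/2}\le L^{C\epsilon}\,T^{1-m/2}\,T^{4-e}.$$
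Hence $\mathbb P(V>0)\ge L^{-C\epsilon}T^{e-3-m/2}$.

Let $t_1$ be the later starting level. Let $\tau\ge t_1$ be the first level with $|Z|\le R$, where $R$ is a large constant. Let $\mathcal J$ be the event that $t_1<\tau\le3T$ and that both paths are directed up to $\tau+g$. Since $\mathbb P(\tau=t_1)=O(W^{-m})$ and $e>3$,
$$\mathbb P(\mathcal J)\ge L^{-C\epsilon}T^{e-3-m/2}\ge L^{-1/2-C\epsilon}. \tag{13}$$

The event $\mathcal J$ has the same probability in a single environment with both points added. To see this, reveal the points within distance one of the two curves, level by level. If $\tau>t_1$ and $R$ is large, the two revealed sets are disjoint up to level $\tau+g$. So they carry independent Poisson points in both models. From now on we use a single environment.

**Step 2: they stay together.** Since $b$ is bounded, there are constants $R<R'<R''<R'''$ with the following properties. If $\tau'$ is the first level after $\tau$ with $|Z|=R''$, then
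$$\sup_{[\tau,\tau+3g]}|Z|\le R',\qquad|Z_{\tau'+2g}|\ge R'+1,\qquad\sup_{[\tau,\tau'+2g]}|Z|\le R'''.$$
Let $\phi(r)=\int_0^ru^{-3/4}e^{-\Lambda u^2}du$. Then
$$\mathcal L\phi=\frac{\phi'}r\Big\{(m-1)a_2-\Big(\frac34+2\Lambda r^2\Big)a_1\Big\}.$$
Now $(m-1)/3\le2/3<3/4$. By (7), a large $\Lambda$ gives $\mathcal L\phi\le-c\phi$ on $(0,R''']$.

The event $\mathcal J_t=\mathcal J\cap\{\tau+3g\le t<\tau'+2g\}$ belongs to $\mathcal G_{t-2g}$. Apply Lemma 7(1) on this event and integrate up to $6T$. We obtain
$$\phi(R'+1)\,\mathbb P(\mathcal J,\tau'\le5T)+\frac c{\log n}\int_0^{6T}\mathbb E\big[1_{\mathcal J_t}\phi(|Z_t|)\big]dt\le\phi(R')\,\mathbb P(\mathcal J).$$
The first term shows that $\mathbb P(\tau'>5T\mid\mathcal J)\ge c$. Since $T\gg\log n$, the second shows that, for most $t\in[4T,5T]$, the two solutions are within $\delta_0$ with probability at least $c/2$ given $\mathcal J$.

The probability of $\mathcal J$ together with a rough point between levels $\tau+g$ and $\tau+2g$ is $O(q)$. By (13), this is $o(\mathbb P(\mathcal J))$. Given $\mathcal J$, a later rough point or a failure of calmness at $t$ has probability $o(1)$. Now (13) and (T1) give (12).

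**Step 3: they are trapped.** Choose $cT$ levels satisfying (12), separated by a large constant. By Lemma 5, a pair counted in $\Xi_t$ converges to a common mode near level $t$ with conditional probability at least $L^{-1-\epsilon}$. For a given pair, these events are disjoint for different $t$.

Let $S^*$ be the largest number of points of $\Pi\cap\mathcal B$ whose paths converge to one mode without leaving the tube $\{|t|\le6T,\ |y|\le3W\}$. By Lemma 6(2), w.o.p. the trapped paths stay in this tube. So w.o.p. the number of trapped pairs is at most $2n_{\mathcal B}S^*$. Therefore
$$\mathbb ES^*\ge L^{-1-C\epsilon}\,T\,n_{\mathcal B}\,T^{e-3-m/2}\ge L^{e-C\epsilon}.$$
Modes in the tube are spurious, so the upper bound applies to $S^*$. It follows that
$$\mathbb P\big(S^*\ge L^{e-C\epsilon}\big)\ge L^{e-\bar e_d-C\epsilon}.$$

We can choose $L^{m/2-C\epsilon}$ reference curves whose tubes are more than two units apart. The corresponding variables $S^*$ are independent. Finally, $m/2>\bar e_d-e$: the right side is zero for $d\ne5$, and for $d=5$ the inequality reads $2>1$. So for small $\epsilon$, the probability that every tube fails is at most $\exp(-L^c)$. This proves part 3. $\square$

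### A.7 Proof of Corollary 2

The superlevel sets of $p$ are compact and $p$ is Morse. So the basins of its modes are open and together have probability one. By $C^2$ convergence on compact sets, any compact subset of the $j$-th basin is attracted to the estimated mode in $B_j$, with probability tending to one.

The $k$ real clusters therefore have sizes of order $n$, and they contain all but $o_P(n)$ observations with the correct labels. Both assertions now follow from Theorem 1. $\square$
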